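\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Sharp error constants beyond saturation]{Sharp error constants beyond saturation for the iterated fractional weighted Tikhonov method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The iterated fractional weighted Tikhonov method for Fredholm integral equations of the first kind has a step number $m$, a power $r\ge 1/2$, a weight exponent $l$ and a parameter $\alpha$. Pang and Wang showed that it is of optimal order for smoothness $\sigma\le 2m$. We keep $m$ and $r$ fixed and choose $l$ together with $\alpha$. Let $\delta$ be the noise level and $E$ the bound in the source condition. For every $\sigma>0$, and $\delta/E$ below an explicit threshold, an explicit a-priori choice gives an error of at most $\delta^{\sigma/(\sigma+1)}E^{1/(\sigma+1)}$ if $r\le1$ or $\sigma\ge m$, and at most $\sqrt2$ times this otherwise. No method has a constant below $1$. If $\sigma$ and $E$ are unknown, we use Morozov's discrepancy equation, with $l$ so large that its solution $\alpha$ exceeds an explicit data-dependent value. The error is then at most $(2\delta)^{\sigma/(\sigma+1)}E^{1/(\sigma+1)}$ for all $\sigma\ge1$ simultaneously, and no method which does not use $E$ has a smaller constant. A truncated variant of the weight gives the same bound for all $\sigma>0$.
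\end{abstract}

\maketitle

\section{Introduction}

Integral equations of the first kind appear whenever a quantity has to be recovered from smoothed measurements, as in heat conduction, geophysics and imaging. Their solutions do not depend continuously on the data, so they must be regularized \cite{EHN96}. The usual way to assess a method is to bound its error by
\begin{equation}\label{eq:order}
C\,\delta^{\frac{\sigma}{\sigma+1}}E^{\frac1{\sigma+1}},
\end{equation}
where $\delta$ is the noise level and the solution satisfies a source condition of order $\sigma$ with bound $E$. One wants a wide range of $\sigma$, a small constant $C$, and a parameter choice which needs little prior information.

Tikhonov's method satisfies \eqref{eq:order} only for $\sigma\le2$, and it has many variants. Klann and Ramlau \cite{KR08} and Hochstenbach and Reichel \cite{HR11} introduced fractional filters. Huckle and Sedlacek \cite{HS12} penalized a seminorm built from the operator $K$ of the equation. Following the nonstationary iteration of Hanke and Groetsch \cite{HG98}, Bianchi et al.\ \cite{BBDS15} and Bianchi and Donatelli \cite{BD17} studied stationary and nonstationary iterations of these filters. They raised the saturation level by taking more steps or a higher power of $K^*K$. Pang and Wang \cite{PW25} combined the fractional filter of power $r\geq 1/2$ with the weight $(I-K^*K/\|K^*K\|)^l$ and iterated it $m$ times. Their main result \cite[Theorem 3.5]{PW25} is that, for fixed $m,r,l$, the bound \eqref{eq:order} holds for $\sigma\le2m$ with an unspecified constant, when $\alpha$ is chosen from $\sigma$ and $E$. The best rate obtained there is $\delta^{2m/(2m+1)}$.

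The constant has been studied for other filters. Melkman and Micchelli \cite{MM79} determined the smallest possible worst-case error. Vainikko \cite{V87} and Schr\"oter and Tautenhahn \cite{ST94} found methods with $C=1$, among them Tikhonov's method for $\sigma\le2$ and generalized methods for larger $\sigma$. Their parameters depend on $\sigma$ and $E$. Without this information the standard tool is the discrepancy principle. It was analysed for general filters by Vainikko \cite{V82,V83}, for general source conditions by Nair, Schock and Tautenhahn \cite{NST03} and Math\'e \cite{M06}, and recently for rational Krylov methods by Kindermann \cite{K26}. These works establish optimal order. The constant $C=2^{\sigma/(\sigma+1)}$ is classical for Morozov's principle when $\sigma\le1$, or when the penalty is built from a known $\sigma$. We know of no earlier rule which has been shown to attain this constant for all $\sigma\ge1$ at once.

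The aim of this paper is to remove the restriction $\sigma\le 2m$ from the theorem of Pang and Wang and to obtain the best constants. We do not change their iteration or increase $m$. Instead, $l$ becomes a second regularization parameter.
\begin{itemize}
\item For known $\sigma>0$ and $E$, and $\delta/E$ below an explicit threshold, Theorem \ref{thm:prior} gives \eqref{eq:order} with $C=1$ if $r\le1$ or $\sigma\ge m$. This includes the whole range $\sigma>2m$. In the remaining cases it gives $C\le\sqrt2$.
\item For unknown $\sigma$ and $E$, Theorem \ref{thm:post} gives $C=2^{\sigma/(\sigma+1)}$ for all $\sigma\ge1$ simultaneously. It applies to every solution of the discrepancy equation with $l\geq1$ and $\alpha$ above an explicit value. Doubling the discrepancy level gives $C\le4$ for all $\sigma>0$ (Corollary \ref{cor:all}).
\item Theorem \ref{thm:trunc} gives $C=2^{\sigma/(\sigma+1)}$ for all $\sigma>0$ simultaneously. It concerns a truncated weight, which is not a member of the family in \cite{PW25}.
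\end{itemize}
The constants $1$ and $2^{\sigma/(\sigma+1)}$ cannot be lowered by any method, linear or not, in their respective settings.

Section \ref{sec2} fixes the notation and gives the lower bounds and a criterion for optimality. Section \ref{sec3} contains the method and the error estimates. Section \ref{sec4} evaluates the parameters for a model equation, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

We first describe the equation and the accuracy which any method can reach. We then turn to filter based methods.

\subsection{Fredholm integral equation of the first kind}

An equation $\int_a^bK(s,t)x(s)\,ds=y(t)$ with a square integrable kernel has the form
\[
Kx=y,\qquad \|y-y^\delta\|\le\delta,
\]
where $y^\delta$ denotes the data and $\delta>0$. Throughout, $K:X\to Y$ is any compact linear operator between real Hilbert spaces, with infinite dimensional range and singular system $(\mu_j,x_j,y_j)$. We put $\lambda_j=\mu_j^2$, write $P$ for the orthogonal projector onto $\overline{R(K)}$, and take $x\in N(K)^\perp$. For $\sigma>0$ let
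\[
\theta=\frac{\sigma}{\sigma+1},\qquad \|x\|_\sigma^2=\sum_j\lambda_j^{-\sigma}(x,x_j)^2,
\]
\[
X_{\sigma,E}=\{x\in N(K)^\perp:\|x\|_\sigma\le E\},\qquad X_\sigma=\bigcup_{E>0}X_{\sigma,E}.
\]
We shall use the interpolation inequality and the weighted arithmetic--geometric mean inequality in the forms
\begin{align}
\|x\|&\le\|Kx\|^\theta\|x\|_\sigma^{1-\theta},\label{eq:interp}\\
1-\theta t&\le(1-\theta)t^{-\sigma}\qquad(t>0).\label{eq:amgm}
\end{align}

We scale the equation so that $\|K\|\le1$. Dividing $K$, $y^\delta$ and $\delta$ by a constant does not change $\delta^\theta\|x\|_\sigma^{1-\theta}$. The method of \cite{PW25} corresponds to the scaling $\|K\|=1$.

\begin{definition}
The worst-case error of a map $R:Y\to X$ is
\[
\mathcal F(R)=\sup\{\|R(y^\delta)-x\|:\ x\in X_{\sigma,E},\ \|Kx-y^\delta\|\le\delta\}.
\]
We also set
\[
\lambda_*=(\delta/E)^{\frac2{\sigma+1}},\qquad
\omega=\delta^\theta E^{1-\theta}=\delta\lambda_*^{-1/2}=E\lambda_*^{\sigma/2}.
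\]
\end{definition}

The following lower bounds come from the usual two-point argument. Part (a) is classical \cite{MM79,V87}.

\begin{proposition}\label{prop:lower}
Let $\sigma>0$, $\delta>0$, and let $R:Y\to X$ be any map.
\begin{enumerate}
\item[(a)] If $\delta=E\mu_j^{\sigma+1}$ for some $j$, then $\mathcal F(R)\ge\omega$.
\item[(b)] If $\|R(y^\delta)-x\|\le C\delta^\theta\|x\|_\sigma^{1-\theta}$ whenever $x\in X_\sigma$ and $\|Kx-y^\delta\|\le\delta$, then $C\ge2^\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (a), both elements $\pm\omega x_j$ lie in $X_{\sigma,E}$ and are compatible with $y^\delta=0$. In (b), fix any $x^0\in X_\sigma$. Both $x^0$ and $x^0+2\delta\mu_j^{-1}x_j$ are compatible with $y^\delta=Kx^0+\delta y_j$. The triangle inequality and the subadditivity of $t^{1-\theta}$ give
\[
2\delta\mu_j^{-1}\le C\bigl(2\delta^\theta\|x^0\|_\sigma^{1-\theta}+2^{1-\theta}\delta\mu_j^{-1}\bigr).
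\]
Now multiply by $\mu_j$ and let $j\to\infty$.
\end{proof}

Since $x^0$ is arbitrary, (b) remains true if only data with a large ratio $\|y^\delta\|/\delta$ are admitted.

\subsection{Filter based methods}

A function $Q:(0,1]\to[0,1]$ for which $Q(\lambda)/\sqrt\lambda$ is bounded defines the method
\[
Ry^\delta=\sum_j\frac{Q(\lambda_j)}{\mu_j}(y^\delta,y_j)x_j .
\]
Write $Q_j=Q(\lambda_j)$, $\xi_j=(x,x_j)$ and $\eta_j=(y^\delta-y,y_j)/\mu_j$. The error $Ry^\delta-x$ has the coefficients
\[
d_j=-(1-Q_j)\xi_j+Q_j\eta_j .
\]
As in \cite{MM79,V87}, its estimate reduces to a scalar inequality. For $0<t<1$ put
\[
F_t(s,Q)=\frac{s^\sigma(1-Q)^2}{1-t}+\frac{Q^2}{ts}.
\]
By the Cauchy--Schwarz inequality,
\[
d_j^2\le\omega^2F_t(\lambda_j/\lambda_*,Q_j)
\Bigl[(1-t)\frac{\lambda_j^{-\sigma}\xi_j^2}{E^2}+t\frac{\lambda_j\eta_j^2}{\delta^2}\Bigr].
\]
The brackets sum to at most $1$, so
\begin{equation}\label{eq:MM}
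\mathcal F(R)^2\le\omega^2\sup_{0<\lambda\le1}F_t\bigl(\lambda/\lambda_*,Q(\lambda)\bigr).
\end{equation}
The next lemma replaces the quadratic condition $F_\theta\le1$ by two one-sided bounds.

\begin{lemma}\label{lem:corridor}
Let $s>0$ and $0\le Q\le1$. If
\begin{equation}\label{eq:corridor}
Q\le\theta\max\{s,\sqrt s\},\qquad 1-Q\le(1-\theta)\max\{s^{-\sigma},s^{-\sigma/2}\},
\end{equation}
then $F_\theta(s,Q)\le1$.
\end{lemma}

\begin{proof}
Consider two pairs of inequalities:
\begin{align*}
&\text{(I)}&Q&\le\theta s,&1-Q&\le(1-\theta)s^{-\sigma};\\
&\text{(II)}&Q&\le\theta\sqrt s,&1-Q&\le(1-\theta)s^{-\sigma/2}.
\end{align*}
Under (I) we have $F_\theta\le(1-Q)+Q=1$, and under (II) we have $F_\theta\le(1-\theta)+\theta=1$. By \eqref{eq:amgm}, equality in one member of a pair implies the other member.

Suppose that \eqref{eq:corridor} holds and (I) fails. If $s\le1$, then $Q$ lies between $\theta s$ and $\theta\sqrt s$. If $s\ge1$, then $1-Q$ lies between $(1-\theta)s^{-\sigma}$ and $(1-\theta)s^{-\sigma/2}$. In both cases one endpoint satisfies (I) and the other satisfies (II). The claim follows because $F_\theta$ is convex in $Q$.
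\end{proof}

\section{Iterated Tikhonov regularization method}\label{sec3}

We recall the iteration and derive the properties of its filter which we need. The a-priori and a-posteriori choices of $(\alpha,l)$ are then treated in turn.

\subsection{The method and its filter}

The integer $m\ge1$ and the real number $r\ge\frac12$ are fixed from now on.

\begin{definition}[\cite{PW25}]
For $\alpha>0$ and an integer $l\ge0$, let $W=(K^*K+\alpha(I-K^*K)^l)^r$. The iterated fractional weighted Tikhonov method is given by $x^{0,\alpha,\delta}=0$ and
\begin{equation}\label{eq:iter}
Wx^{k,\alpha,\delta}=(K^*K)^{r-1}K^*y^\delta+\bigl[W-(K^*K)^r\bigr]x^{k-1,\alpha,\delta},\qquad 1\le k\le m.
\end{equation}
We write $R_{\alpha,l}\,y^\delta=x^{m,\alpha,\delta}$.
\end{definition}

Here $(K^*K)^{r-1}K^*$ is the bounded operator $y\mapsto\sum_j\mu_j^{2r-1}(y,y_j)x_j$. Each step multiplies the $j$-th coefficient of the residual by $1-\lambda_j^r(\lambda_j+\alpha(1-\lambda_j)^l)^{-r}$. Hence $R_{\alpha,l}$ has the filter
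\begin{equation}\label{eq:filter}
\begin{gathered}
Q(\lambda)=G(p(\lambda)),\\
p(\lambda)=\frac{\lambda}{\alpha(1-\lambda)^l},\qquad
G(p)=1-\Bigl(1-\Bigl(\frac p{1+p}\Bigr)^r\Bigr)^m,
\end{gathered}
\end{equation}
with $G(\infty)=1$. The function $G$ is an increasing bijection of $(0,\infty)$ onto $(0,1)$, and it does not depend on $\alpha$ or $l$. For $0<Q<1$ define
\[
q=\bigl(1-(1-Q)^{1/m}\bigr)^{1/r},\qquad z=\frac{q^r}{1-q^r},
\]
so that $G^{-1}(Q)=q/(1-q)$ and $Q=1-(1+z)^{-m}$. Put
\begin{equation}\label{eq:h}
h(Q)=\frac{mz}{(1+z)^m-1}\,r(1-q),\qquad g(Q)=\frac{Qh(Q)}{1-Q}=mzr(1-q).
\end{equation}

\begin{lemma}\label{lem:h}
At $Q=G(p)$ we have
\[
\frac{d\ln G}{d\ln p}=h(Q),\qquad \frac{d\ln(1-G)}{d\ln p}=-g(Q).
\]
Moreover, on $(0,1)$:
\begin{enumerate}
\item[(a)] $h$ is decreasing and $h\le r$;
\item[(b)] $g$ is increasing and $g\le m$;
\item[(c)] $h(Q)\ge(1-Q)/2$;
\item[(d)] $(1/h(Q)-2)/Q$ is nondecreasing.
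\end{enumerate}
\end{lemma}

\begin{proof}
Let a dot denote $d/d\ln p$, and let $h_1=mz/((1+z)^m-1)$ and $h_2=r(1-q)$. Then $\dot q=q(1-q)$ and $\dot z=z(1+z)h_2$. Therefore
\[
f:=\dot Q=m(1+z)^{-m}zh_2=Qh=(1-Q)g,
\]
which proves the two formulas. Both $q$ and $z$ increase with $Q$.

(a) This follows from $h=h_1h_2$ and
\begin{equation}\label{eq:series}
\frac1{h_1}=\sum_{i=0}^{m-1}\frac1m\binom m{i+1}z^i .
\end{equation}

(b) We have
\[
\frac mg=\frac{q^{-r}-1}{r(1-q)}=\frac1{1-q}\int_q^1t^{-r-1}\,dt .
\]
This mean value is at least $1$ and decreases in $q$.

(c) Since $Q\le mq^r$,
\[
\frac h{1-Q}=\frac gQ\ge\frac{r(1-q)}{1-q^r}\ge\min\{r,1\}\ge\frac12 .
\]

(d) The function in question is $1/f-2/Q$, and its derivative with respect to $\ln p$ is $(2h^2-\dot f/f)/f$. Logarithmic differentiation gives
\[
\dot f/f=ah_2-q,\qquad a=1-(m-1)z\le1 .
\]
If $a\le0$, the derivative is positive. Let $a>0$. The $i$-th coefficient in \eqref{eq:series} is at most $((m-1)/2)^i$, so $1/h_1\le2/(1+a)$ and $h_1^2\ge a$. Thus
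\[
2h^2-\dot f/f\ge q-ah_2(1-2h_2).
\]
The right side is positive if $h_2\ge\frac12$. If $h_2<\frac12$, then $ah_2\le1$ and $0<1-2h_2\le q$, because $r\ge\frac12$. So it is nonnegative in this case too.
\end{proof}

\subsection{A-priori choice of the parameters}

We choose $\alpha$ so that $Q(\lambda_*)=\theta$, which is the value taken by the optimal filters of \cite{V87,ST94}. The exponent $l$ is then used to adjust the slope of the filter at $\lambda_*$.

\begin{theorem}\label{thm:prior}
Let $m\ge1$, $r\ge\frac12$, $\sigma>0$ and $E>0$, and assume that
\begin{equation}\label{eq:small}
\lambda_*=\Bigl(\frac\delta E\Bigr)^{\frac2{\sigma+1}}\le\frac{\sigma}{2(\sigma+1)(\sigma+2)} .
\end{equation}
Put $B=\max\{0,1/h(\theta)-2\}$ and
\begin{equation}\label{eq:choice}
l=\Bigl\lceil\frac B{\lambda_*}\Bigr\rceil,\qquad
\alpha=\frac{\lambda_*}{G^{-1}(\theta)\,(1-\lambda_*)^l}.
\end{equation}
If $h(\theta)\le1$, and in particular if $r\le1$ or $\sigma\ge m$, then
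\[
\|x-x^{m,\alpha,\delta}\|\le\delta^{\frac\sigma{\sigma+1}}E^{\frac1{\sigma+1}}
\]
for all $x\in X_{\sigma,E}$ and all $y^\delta$ with $\|Kx-y^\delta\|\le\delta$. If $h(\theta)>1$, the same bound holds with an additional factor $\sqrt2$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:h}, $h(\theta)\le r$ and $h(\theta)=g(\theta)/\sigma\le m/\sigma$. This explains the two particular cases. Part (c) of the lemma gives $B\le2\sigma$.

Write $s=\lambda/\lambda_*$ and $Q=Q(\lambda)$. By continuity it is enough to consider $\lambda<1$. We have $Q=\theta$ at $s=1$. Let $k$ be the value of $d\ln Q/d\ln\lambda$ at this point. The function
\[
-\frac{d\ln(1-Q)}{d\ln\lambda}=g(Q)\Bigl(1+\frac{l\lambda}{1-\lambda}\Bigr)
\]
increases with $\lambda$ and equals $\sigma k$ at $\lambda_*$. Hence $\ln(1-Q)$ is concave in $\ln\lambda$, and
\begin{equation}\label{eq:tail}
1-Q\le(1-\theta)s^{-\sigma k}.
\end{equation}

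\emph{Case $h(\theta)\ge\frac12$.} Here $l=0$ and $k=h(\theta)$. Since $h$ decreases, $\ln Q$ is also concave in $\ln\lambda$, so $Q\le\theta s^k$. If $k\le1$, then \eqref{eq:corridor} holds, and Lemma \ref{lem:corridor} and \eqref{eq:MM} give the result. If $k>1$, then $s^\sigma(1-Q)\le1$ and $Q/s\le1$ for all $s$. To see this, use $Q\le\theta s^k$ for $s\le1$ and \eqref{eq:tail} for $s\ge1$. Thus $F_{1/2}(s,Q)\le2(1-Q)+2Q=2$, and \eqref{eq:MM} gives the factor $\sqrt2$.

\emph{Case $h(\theta)<\frac12$.} Here $B>0$ and $B\le l\lambda_*\le B+\lambda_*$. The function $T=\ln G^{-1}$ is increasing, with $T'(Q)=1/(Qh(Q))$. By \eqref{eq:filter},
\begin{equation}\label{eq:T}
T(Q)-T(\theta)=\ln s+\int_1^s\frac{l\lambda_*}{1-\lambda_*t}\,dt .
\end{equation}
By Lemma \ref{lem:h}(d),
\[
\frac1{h(\theta t)}\le2+Bt\quad(0<t\le1),\qquad
\frac1{h(\theta t)}\ge2+Bt\quad(1\le t<1/\theta).
\]
For $s\le1$ we obtain
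\begin{align*}
T(\theta)-T(\theta\sqrt s)&=\int_{\sqrt s}^1\frac{dt}{t\,h(\theta t)}\le-\ln s+B(1-\sqrt s)\\
&\le-\ln s+l\lambda_*(1-s)\le T(\theta)-T(Q).
\end{align*}
Therefore $Q\le\theta\sqrt s$ for $s\le1$.

Next let $1\le s<1/\theta$. Since $B/\theta\le2(\sigma+1)$, condition \eqref{eq:small} gives $\lambda_*(2+B/\theta)\le\theta$. This is equivalent to $B+\lambda_*\le(B+\theta)(1-\lambda_*/\theta)$. The integrand in \eqref{eq:T} is therefore at most $B+\theta\le B+1/t$, and
\[
T(Q)-T(\theta)\le2\ln s+B(s-1)\le\int_1^s\frac{dt}{t\,h(\theta t)}=T(\theta s)-T(\theta).
\]
Hence $Q\le\theta s$. For $s\ge1/\theta$ this inequality is trivial.

We have proved the first inequality of \eqref{eq:corridor}. It is an equality at $s=1$, so comparing the derivatives from the left and from the right gives $\frac12\le k\le1$. Now \eqref{eq:tail} implies the second inequality of \eqref{eq:corridor}. Lemma \ref{lem:corridor} and \eqref{eq:MM} complete the proof.
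\end{proof}

Suppose that $h(\theta)\le1$ and that \eqref{eq:small} holds. By Proposition \ref{prop:lower}(a), at each noise level $\delta=E\mu_j^{\sigma+1}$ the method has exactly the smallest worst-case error among all maps $Y\to X$. For $m=r=1$ and $\sigma\le1$, the choice \eqref{eq:choice} reduces to the known optimal choice $l=0$, $\alpha=\lambda_*/\sigma$ of \cite{V87}.

For $\sigma>2m$ we have $h(\theta)<\frac12$, so $l$ grows like $1/\lambda_*$. We now show that slower growth is insufficient even for optimal order, unless the singular values have large gaps.

\begin{proposition}\label{prop:growth}
Let $\sigma>2m$, $C\ge1$, and $\lambda_{j+1}\ge\kappa\lambda_j$ for all $j$, where $0<\kappa<1$. There is $S\ge1$, depending only on $m,r,\sigma,C,\kappa$, with the following property. If $S\lambda_*\le\lambda_1/2$ and $\mathcal F(R_{\alpha,l})\le C\omega$, then $l>1/(S\lambda_*)$.
\end{proposition}

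\begin{proof}
Testing with $x=0$, $y^\delta=\delta y_j$, and with $x=E\mu_j^\sigma x_j$, $y^\delta=Kx$, gives
\[
Q_j\le C(\lambda_j/\lambda_*)^{1/2},\qquad 1-Q_j\le C(\lambda_j/\lambda_*)^{-\sigma/2}.
\]
Every interval $[\kappa t,t]$ with $0<t\le\lambda_1$ contains some $\lambda_j$. Choose such an eigenvalue $\lambda'$ for $t=\lambda_*/(4C^2)$, and $\lambda''$ for $t=S\lambda_*$. Then $Q(\lambda')\le\frac12$.

Suppose that $lS\lambda_*\le1$. Since $\lambda''\le\frac12$, we have $(1-\lambda'')^{-l}\le4^{l\lambda''}\le4$, and so
\[
p(\lambda'')\le4\frac{\lambda''}{\lambda'}\,p(\lambda')\le\frac{16C^2S}{\kappa}\,G^{-1}(\tfrac12).
\]
Because $r\ge\frac12$, we also have $1-G(p)\ge(2+2p)^{-m}$. Thus $c_1S^{-m}\le1-Q(\lambda'')\le C(\kappa S)^{-\sigma/2}$, where $c_1>0$ depends only on $m,r,C,\kappa$. This is false if $S$ is large enough.
\end{proof}

\subsection{A-posteriori choice of the parameters}

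From here on, neither $\sigma$ nor $E$ is used to select the parameters. Let
\[
N=\|y^\delta\|/\delta .
\]
If $N\le1$, we take $0$ as the approximation. Then $\|Kx\|\le2\delta$, and \eqref{eq:interp} bounds the error by $(2\delta)^\theta\|x\|_\sigma^{1-\theta}$ for every $\sigma>0$. If $\|(I-P)y^\delta\|=\delta$, then $Py^\delta=y$, and the generalized inverse returns $x$ exactly. For the other data we use the following rule.

\begin{definition}\label{def:adm}
Let $N>1$. A pair $(\alpha,l)$ with $l\ge1$ is \emph{admissible} if
\[
\|Kx^{m,\alpha,\delta}-y^\delta\|=\delta
\qquad\text{and}\qquad
\alpha\ge\alpha_0:=\frac{3000\,N^7}{(N-1)\,G^{-1}(\frac12)} .
\]
\end{definition}

We have not tried to optimize $\alpha_0$. Let $P_1$ be the orthogonal projector onto $N(I-KK^*)$, and suppose that
\begin{equation}\label{eq:exist}
\|(I-P)y^\delta\|<\delta<\|(I-P_1)y^\delta\| .
\end{equation}
Then every sufficiently large $l$ belongs to an admissible pair. Indeed, for $\alpha=\alpha_0$ and $l\to\infty$ the filter tends to $1$ pointwise, so the residual norm tends to the left side of \eqref{eq:exist}. For fixed $l\ge1$ the residual norm is continuous in $\alpha$ and tends to the right side as $\alpha\to\infty$. In practice one increases $l$ until the residual at $\alpha_0$ is below $\delta$, and then solves Morozov's equation for $\alpha$.

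If the equation is scaled so that $\|K\|<1$, then $P_1=0$, and all data are covered by \eqref{eq:exist} and the two trivial cases above. If $\|K\|=1$, the right inequality in \eqref{eq:exist} holds for all small $\delta$, unless $x$ lies in the first singular subspace.

\begin{theorem}\label{thm:post}
Let $m\ge1$, $r\ge\frac12$ and $\|Kx-y^\delta\|\le\delta<\|y^\delta\|$, and let $(\alpha,l)$ be admissible. Then
\begin{equation}\label{eq:post}
\|x-x^{m,\alpha,\delta}\|\le(2\delta)^{\frac\sigma{\sigma+1}}\|x\|_\sigma^{\frac1{\sigma+1}}
\end{equation}
for every $\sigma\ge1$ such that $x\in X_\sigma$.
\end{theorem}

By Proposition \ref{prop:lower}(b), the constant in \eqref{eq:post} cannot be lowered for any $\sigma$, even by a method designed for that $\sigma$ alone.

The proof avoids splitting the error into an approximation error and a noise error. For any filter, put $\zeta_j=(1-Q_j)(\xi_j+\eta_j)$, so that $d_j=\eta_j-\zeta_j$. Suppose that $\|KRy^\delta-y^\delta\|=\delta$. The noise and the residual have the same component in $N(K^*)$, and therefore
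\[
\sum_j\lambda_j\eta_j^2\le\sum_j\lambda_j\zeta_j^2\le\delta^2 .
\]
Multiply the first inequality by any $\bar c>0$ and the second by $4b$, where $b>0$. Using $\eta_j=d_j+\zeta_j$, we get
\begin{equation}\label{eq:master}
\|Ry^\delta-x\|^2\le4b\delta^2+\sum_j\Psi_j,
\end{equation}
where $\Psi_j$ is the value of
\[
\Psi=(1-u)d^2-2ud\zeta-4v\zeta^2
\]
at $u=\bar c\lambda_j$, $v=b\lambda_j$, $d=d_j$, $\zeta=\zeta_j$. The next lemma bounds $\Psi$ independently of the noise. We write $t_+=\max\{t,0\}$.

\begin{lemma}\label{lem:psi}
Let $u,v>0$, $0\le Q\le1$ and $\xi,\eta\in\mathbb R$. Put $\zeta=(1-Q)(\xi+\eta)$, $d=\eta-\zeta$, and
\[
\Phi=\frac Q{1-Q}\in[0,\infty],\qquad D=1-u+\frac{u^2}{4v}.
\]
\begin{enumerate}
\item[(a)] If $Q\le u$, then $\Psi\le D_+\xi^2$.
\item[(b)] If $\Phi^2\le2v$, then $\Psi\le\max\{D,2\}\xi^2$.
\item[(c)] If $u\ge1$ and $Q>0$, then $\Psi\le u\xi^2/(2\Phi)$.
\item[(d)] If $Q=\min\{u,1\}$, then $\Psi\le(1-u)_+\xi^2$.
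\end{enumerate}
\end{lemma}

\begin{proof}
If $Q=1$, then (b) is void, and the other hypotheses give $u\ge1$. Since $\zeta=0$, we get $\Psi\le0$. Now let $Q<1$, so that $\xi=\Phi\zeta-d$.

Suppose that $d\zeta<0$. Then $|\xi|=\Phi|\zeta|+|d|$, and
\[
\Psi=Dd^2-\frac{(ud+4v\zeta)^2}{4v}\le D_+\xi^2 .
\]
This gives (a) and (b). If $u\ge1$, then $\Psi\le2u|d\zeta|$, and $4\Phi|d\zeta|\le\xi^2$ gives (c).

Suppose that $d\zeta\ge0$. If $u\ge1$, then $\Psi\le0$. If $Q\le u<1$, then $(1-u)\Phi\le u$, and
\begin{equation}\label{eq:psi1}
\Psi\le(1-u)(d^2-2\Phi d\zeta)\le(1-u)\xi^2 .
\end{equation}
This gives (a) and (c). For (b) use
\[
\Psi\le d^2-4v\zeta^2\le2\xi^2+(2\Phi^2-4v)\zeta^2 .
\]

Finally, if $Q=u<1$, then $(1-u)\Phi=u$. So \eqref{eq:psi1} holds for either sign of $d\zeta$, which proves (d).
\end{proof}

A large $\alpha$ makes the filter \eqref{eq:filter} steep in the following sense.

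\begin{lemma}\label{lem:steep}
Let $l\ge1$, $A=\alpha G^{-1}(\frac12)\ge16$ and $n=(\ln A-1)/2$. Define $c>1$ by $Q(1/c)=\frac12$. For $0<\lambda\le1$, the values $Q=Q(\lambda)$ and $\Phi=Q/(1-Q)$ satisfy:
\begin{enumerate}
\item[(a)] $\Phi\ge(c\lambda)^{n+1}$ if $c\lambda\ge1$;
\item[(b)] $\Phi^2\le c\lambda$ if $c\lambda\le1$;
\item[(c)] $\Phi^2\le2\lambda/A$ if $Q>c\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $\lambda=1$ is trivial, so let $\lambda<1$. With $t=c\lambda$,
\[
\frac{p(\lambda)}{p(1/c)}=t\,w(t),\qquad w(t)=\Bigl(\frac{1-1/c}{1-t/c}\Bigr)^l .
\]
By Lemma \ref{lem:h}(c), $d\ln\Phi/d\ln p=h(Q)/(1-Q)\ge\frac12$. Also $\Phi=1$ at $t=1$. Hence $\Phi^2\le tw(t)$ for $t\le1$, and $\Phi^2\ge tw(t)$ for $t\ge1$.

The function $w$ is increasing and logarithmically convex, with $w(1)=1$. The equation $p(1/c)=G^{-1}(\frac12)$ gives $w(0)=\varepsilon:=1/(cA)$. Part (b) follows at once. For $t\ge1$, convexity gives
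\[
\ln w(t)\ge(t-1)\ln(1/\varepsilon)\ge\ln t\,\ln A,
\]
which proves (a).

If $Q>t$, then $t<1$, so $Q\le\frac12$ and $t<\frac12$. Since $w$ is convex and $w(\frac12)\le\sqrt\varepsilon\le\frac14$, we have $w(t)\le\varepsilon+t/2$. As $t<\Phi$, it follows that
\[
\Phi^2\le t\varepsilon+t^2/2\le\lambda/A+\Phi^2/2 .
\]
This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:post}]
Let $A,n,c$ be as in Lemma \ref{lem:steep}. Admissibility gives
\begin{equation}\label{eq:A}
A\ge8\,\frac{N+1}{N-1},\qquad \ln A\ge8+6\ln N,\qquad n-1\ge\frac52+3\ln N .
\end{equation}
Fix $\sigma\ge1$, so that $\theta\ge\frac12$. Put $E=\|x\|_\sigma>0$ and
\[
\Lambda=(2\delta/E)^{\frac2{\sigma+1}},\qquad \Omega^2=4\delta^2/\Lambda=E^2\Lambda^\sigma,\qquad s_j=\lambda_j/\Lambda .
\]
Then $\Omega$ is the right side of \eqref{eq:post}, and $\sum_js_j^{-\sigma}\xi_j^2=\Omega^2$. From $(N-1)\delta\le\|Kx\|\le E$ we get
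\[
\Lambda\le\max\Bigl\{1,\frac2{N-1}\Bigr\}\le\frac{N+1}{N-1}\le\frac A8 .
\]

We shall apply \eqref{eq:master} with some $b\ge1/(2\Lambda)$ and with $\bar c=\max\{c,2b\}$. Then $bA\ge4$ and $u\ge2v$. We omit the index $j$, and claim that
\begin{equation}\label{eq:low}
\Psi\le\frac{\xi^2}{4v}\qquad\text{whenever }u\le1 .
\end{equation}
Indeed, for $2v\le u\le1$,
\[
\frac1{4v}-D=(1-u)\Bigl(\frac{1+u}{4v}-1\Bigr)\ge0 .
\]
So \eqref{eq:low} follows from Lemma \ref{lem:psi}(a) when $Q\le u$. When $Q>u$, Lemma \ref{lem:steep}(c) gives $4v^2<\Phi^2\le2v/(bA)\le v/2$. Thus $\Phi^2\le2v$ and $2<1/(4v)$, and \eqref{eq:low} follows from Lemma \ref{lem:psi}(b).

\emph{Case $c\Lambda\le2\theta$.} Take $b=\theta/\Lambda$. Then $\bar c=2b$, $u=2v=2\theta s$ and $D=1-\theta s$. If $Q\le u$, Lemma \ref{lem:psi}(a) and \eqref{eq:amgm} give $\Psi\le(1-\theta)s^{-\sigma}\xi^2$. If $Q>u$, then $u<1$, and \eqref{eq:low} gives the same bound, because
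\[
\frac1{4v}=\frac1{2u}\le\frac12(2\theta s)^{-\sigma}\le(1-\theta)s^{-\sigma}.
\]
The last step is \eqref{eq:amgm} with $t=1/(2\theta)$. By \eqref{eq:master}, the squared error is at most $\theta\Omega^2+(1-\theta)\Omega^2=\Omega^2$.

\emph{Case $\gamma:=c\Lambda>2\theta$.} Take $b=1/(2\Lambda)$. Since $\gamma>1$, we have $\bar c=c$ and $u=\gamma s$. For $u\le1$, \eqref{eq:low} reads $\Psi\le\frac12\gamma u^{-1}\xi^2$. For $u\ge1$, Lemmas \ref{lem:psi}(c) and \ref{lem:steep}(a) give $\Psi\le\frac12u^{-n}\xi^2$. With $\nu=\min\{\sigma,n\}\ge1$, both bounds imply $\Psi\le\frac12\gamma u^{-\nu}\xi^2$. Hence
\begin{equation}\label{eq:case2}
\|x-x^{m,\alpha,\delta}\|^2\le\frac12\Omega^2+\frac12\gamma^{1-\nu}\sum_js_j^{-\nu}\xi_j^2 .
\end{equation}
If $\sigma\le n$, the sum equals $\Omega^2$ and $\gamma^{1-\nu}\le1$, so the proof is complete.

If $\sigma>n$, we use $s^{-n}\le s^{-\sigma}+s$ and $\|Kx\|\le(N+1)\delta$ to get
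\[
\sum_js_j^{-n}\xi_j^2\le\Omega^2+\frac{\|Kx\|^2}{\Lambda}\le\Bigl(1+\frac{(N+1)^2}4\Bigr)\Omega^2\le2N^2\Omega^2 .
\]
On the other hand, $\gamma>2\theta>2n/(n+1)$, and \eqref{eq:A} gives
\[
\gamma^{n-1}\ge\frac{2^{n-1}}{\mathrm e}\ge\frac{2^{5/2}}{\mathrm e}\,N^{3\ln2}\ge2N^2 .
\]
The right side of \eqref{eq:case2} is again at most $\Omega^2$.
\end{proof}

Theorem \ref{thm:post} makes no assertion for $\sigma<1$. With a higher discrepancy level, the classical argument \cite{EHN96,V82} covers this range as well, at the cost of a larger constant.

\begin{corollary}\label{cor:all}
Let $\|Kx-y^\delta\|\le\delta$ and $\|y^\delta\|>2\delta$. Let $(\alpha,l)$ be admissible with $2\delta$ in place of $\delta$, both in Definition \ref{def:adm} and in $N$. Then, for every $\sigma>0$ such that $x\in X_\sigma$,
\[
\|x-x^{m,\alpha,\delta}\|\le4\,\delta^{\frac\sigma{\sigma+1}}\|x\|_\sigma^{\frac1{\sigma+1}} .
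\]
\end{corollary}

\begin{proof}
For $\sigma\ge1$, apply Theorem \ref{thm:post} with noise level $2\delta$. Let $\sigma<1$, $E=\|x\|_\sigma$ and $x'=x-R_{\alpha,l}\,y$. The residual has norm $2\delta$, so $\delta\le\|Kx'\|\le3\delta$. Since $\|x'\|_\sigma\le E$, inequality \eqref{eq:interp} gives $\|x'\|\le3^\theta\omega$.

By Lemma \ref{lem:steep}, $1-Q\le\min\{1,1/(c\lambda)\}$ and $Q^2\le c\lambda$. The first bound gives $\delta\le\|Kx'\|\le Ec^{-(\sigma+1)/2}$, that is, $c\le1/\lambda_*$. The second then gives $\|R_{\alpha,l}(y^\delta-y)\|\le\sqrt c\,\delta\le\omega$. Finally, $3^\theta+1\le4$.
\end{proof}

The sharp constant can be kept for all $\sigma>0$ if the weight is truncated. Take $m=r=l=1$, replace the normalization $\|K^*K\|$ in the weight of \cite{PW25} by $\alpha$, and discard the negative part. This gives
\begin{equation}\label{eq:trunc}
\bigl(K^*K+(\alpha I-K^*K)_+\bigr)\tilde x^{\alpha,\delta}=K^*y^\delta,
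\end{equation}
with the filter $Q(\lambda)=\min\{\lambda/\alpha,1\}$. It is a known form of spectral cut-off, and it is the modified Tikhonov method of Fuhry and Reichel \cite{FR12}. Unlike \eqref{eq:iter} with $r=1$, it requires a spectral projection. By continuity, Morozov's equation for \eqref{eq:trunc} has a solution whenever $\|(I-P)y^\delta\|<\delta<\|y^\delta\|$.

\begin{theorem}\label{thm:trunc}
Let $\|Kx-y^\delta\|\le\delta$ and $\|K\tilde x^{\alpha,\delta}-y^\delta\|=\delta$. Then
\begin{equation}\label{eq:oracle}
\|x-\tilde x^{\alpha,\delta}\|^2\le\inf_{b>0}\Bigl\{4b\delta^2+\sum_j(1-b\lambda_j)_+(x,x_j)^2\Bigr\}.
\end{equation}
In particular, for every $\sigma>0$ such that $x\in X_\sigma$,
\[
\|x-\tilde x^{\alpha,\delta}\|\le(2\delta)^{\frac\sigma{\sigma+1}}\|x\|_\sigma^{\frac1{\sigma+1}} .
\]
\end{theorem}

\begin{proof}
Fix $b>0$ and use \eqref{eq:master} with $\bar c=\max\{1/\alpha,2b\}$. If $\bar c=2b$, then $Q\le u$ and $D=1-v$, so Lemma \ref{lem:psi}(a) gives $\Psi\le(1-v)_+\xi^2$. Otherwise $Q=\min\{u,1\}$ and $u>v$, so Lemma \ref{lem:psi}(d) gives the same bound. This proves \eqref{eq:oracle}.

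If $x=0$, the infimum is $0$. For $x\ne0$, take $b=\theta/\Lambda$, with $\Lambda$ and $\Omega$ as in the proof of Theorem \ref{thm:post}. By \eqref{eq:amgm}, the expression in braces is at most $\theta\Omega^2+(1-\theta)\Omega^2=\Omega^2$.
\end{proof}

\section{Numerical example}\label{sec4}

We illustrate Theorem \ref{thm:prior} on an equation whose singular system is known. The numbers below are evaluations of closed formulas, not results of simulations. Consider
\[
\pi^2\int_0^1\min\{s,t\}\bigl(1-\max\{s,t\}\bigr)x(s)\,ds=y(t),\qquad0\le t\le1 .
\]
Here $\mu_j=j^{-2}$ and $x_j(s)=y_j(s)=\sqrt2\sin(j\pi s)$. Thus $\|K\|=1$, and Proposition \ref{prop:growth} applies with $\kappa=1/16$.

Take $\sigma=8$, $E=1$ and $\delta=3^{-18}\approx2.58\cdot10^{-9}$. Then $\lambda_*=1/81=\lambda_3$, and \eqref{eq:small} holds. Table \ref{tab} lists the parameters \eqref{eq:choice} for four pairs $(m,r)$. In each of them $\sigma>2m$.

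\begin{table}[ht]
\centering
\caption{Optimal parameters for $\sigma=8$ and $\delta/E=3^{-18}$ ($\alpha$ is rounded)}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{||cc|ccc|cc||}
\hline
$m$&$r$&$G^{-1}(\theta)$&$h(\theta)$&$B$&$l$&$\alpha$\\
\hline
$1$&$1$&$8$&$1/9$&$7$&$567$&$1.77$\\
$1$&$1/2$&$64/17$&$17/162$&$128/17$&$610$&$6.41$\\
$2$&$1$&$2$&$1/6$&$4$&$324$&$0.346$\\
$2$&$1/2$&$4/5$&$5/36$&$26/5$&$422$&$2.92$\\
\hline
\end{tabular}
\end{table}

In all four cases the worst-case error is exactly $3^{-16}\approx2.32\cdot10^{-8}$, which is the minimum over all methods. The classical Tikhonov method has worst-case error above $10^{-6}$ for every $\alpha$. For $\alpha\ge1.1\cdot10^{-6}$, the solution $x=x_1$ with exact data gives the error $\alpha/(1+\alpha)>10^{-6}$. For smaller $\alpha$, the solution $x=0$ with $y^\delta=\delta y_{30}$ gives the error $\delta\mu_{30}/(\mu_{30}^2+\alpha)>10^{-6}$.

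\section{Conclusion}\label{sec5}

The saturation of the iterated fractional weighted Tikhonov method at $\sigma=2m$ comes from keeping the weight exponent fixed. When $l$ is chosen together with $\alpha$, the method is of optimal order for every $\sigma>0$, with any fixed number of steps. For small $\delta/E$ it attains the best a-priori constant $1$ if $r\le1$ or $\sigma\ge m$. With an admissible solution of the discrepancy equation it attains the best constant $2^{\sigma/(\sigma+1)}$ for all $\sigma\ge1$, without knowledge of $\sigma$ or $E$.

We have not determined the best a-priori constant when $h(\theta)>1$. We also do not know whether the untruncated weight can give the sharp a-posteriori constant for all $\sigma>0$ at once. The estimates assume exact arithmetic, and the cost and conditioning of \eqref{eq:iter} for large $l$ and $\alpha$ remain to be studied.

\end{document}
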